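# Customized Proximal Point Algorithms Without Relaxation: Order-Optimal Cumulative Violation, and Feasibility from a Safe Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Peng and Deng removed the relaxation step from the customized proximal point algorithm because, in some applications, every iterate is a decision that is executed at once. We determine how much constraint violation such a process must accumulate. For any linearly constrained convex problem with a saddle point, a change of the multiplier update alone reduces the worst-case violation, summed over $N$ iterations, from order $\sqrt N$ to $\mathcal O(\sqrt{\log N})$. The subproblems, their proximal centers and their constant parameters are unchanged. The violation and the objective error of the $k$th iterate are $\mathcal O(1/k)$, and the same results hold for the alternating direction method of multipliers. When the dimension may grow with $N$, the order $\sqrt{\log N}$ is optimal among deterministic methods that execute every proximal output, with or without relaxation. For conic inequality constraints, a second multiplier rule keeps every iterate feasible and has objective error $\mathcal O(1/k)$. This rule needs a strictly feasible, nearly stationary start and a bound on the distance to a solution.

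**Keywords** Convex optimization · Customized proximal point algorithm · Cumulative constraint violation · Feasible method · Non-ergodic convergence rate · Lower complexity bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K10

## 1 Introduction

### 1.1 Customized Proximal Point Algorithms

The proximal point algorithm (PPA) of Martinet [1] underlies the augmented Lagrangian method (ALM), as Rockafellar [2] showed, and many splitting methods. We consider the problem

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is nonempty, closed and convex, $\theta:\mathcal X\to\mathbb R$ is convex and lower semicontinuous, and $A\in\mathbb R^{m\times n}$. We assume that $L(x,\lambda)=\theta(x)-\lambda^{\mathrm T}(Ax-b)$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathbb R^m$, and we write $\theta^*=\theta(x^*)$.

The customized PPA (CPPA) of He, Yuan and Zhang [3] evaluates the proximal mapping of $\theta$ and then relaxes the result. Jiang, Peng and Deng [4] proposed a generalized version (gCPPA) with no relaxation. Its primal step is

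$$x^k=\arg\min_{x\in\mathcal X}\Big\{\theta(x)-(p^k)^{\mathrm T}Ax+\frac r2\|x-x^{k-1}\|^2\Big\},\tag{1.2}$$

where the *price* $p^k$ is given by

$$\lambda^k=\lambda^{k-1}-\frac\alpha t(Ax^{k-1}-b),\qquad p^k=(1+\alpha)\lambda^k-\alpha\lambda^{k-1}.\tag{1.3}$$

They analyzed the range $\alpha\in(1/2,1)$, $rt\ge\alpha^2\|A\|^2$, and extended the method to separable problems. The scheme is a Chambolle–Pock iteration [5] with extrapolation parameter $\alpha$. Further parameter ranges are treated in [6,7].

### 1.2 Algorithms Whose Iterates Are Executed

The motivation in [4] comes from real-time control and supply chains, where $x^k$ is carried out as soon as it is computed. In that setting (1.2) describes firms that respond to a price and are reluctant to move away from their previous decision. A coordinator can choose the prices, but cannot average or correct the decisions. Every error is paid for, so the natural measures of performance are

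$$\operatorname{Vio}(N)=\sum_{k=1}^N\|Ax^k-b\|,\qquad \operatorname{Err}(N)=\sum_{k=1}^N|\theta(x^k)-\theta^*|.$$

The ergodic $\mathcal O(1/k)$ rates in [5,8] concern averages, which are never executed. The non-ergodic $\mathcal O(1/k)$ rates in [4,9] concern *squared* residuals; see also [10]. They give $\operatorname{Vio}(N)=\mathcal O(\sqrt N)$, and this order is attained by the gCPPA (Example 3.4).

Unsquared $\mathcal O(1/k)$ rates are known for methods that extrapolate or average the primal variable [11–13]. They are also known for Halpern-type and inertial methods that act on the whole primal-dual vector [14–17]. In particular, Boţ and Nguyen [16] proved that the squared residuals of their iteration are summable with weights $k$. By the Cauchy–Schwarz inequality, this gives a cumulative bound $\mathcal O(\sqrt{\log N})$. All these results use an operation on the primal variable of the kind that [4] set out to avoid. On the other side, lower bounds of order $1/k$ are known [18–20]. They use a different instance for each $k$, so they cannot be summed to bound $\operatorname{Vio}(N)$.

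For inequality constraints, one would like no violation at all. Mixing an iterate with a Slater point achieves this, but it is again a relaxation. Tightening the constraints can give feasibility on average over time [21]. Price rules with feasible responses at every step were given in [22,23], with regret $\mathcal O(\sqrt N)$ and $\mathcal O(\log N)$, respectively. They concern a different model, in which the users have strongly concave utilities and no proximal term.

### 1.3 Contributions

We show that relaxation can be given up with no loss in the order of the rate or of the cumulative violation.

1. For (1.1), we give a price rule for the unchanged step (1.2), with any constant $r>0$. Its iterates have violation and objective error $\mathcal O(1/k)$, and $\operatorname{Vio}(N)+\operatorname{Err}(N)=\mathcal O(\sqrt{\log N})$. The rule uses only $r$, a bound on $\|A\|$ and the observed residuals. It also applies to the ALM and to the two-block alternating direction method of multipliers (ADMM) with a constant penalty (Theorems 2.6 and 2.7).

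2. Every deterministic method that executes its proximal outputs has $\operatorname{Vio}(N)=\Omega(\sqrt{\log N})$ on some instance of dimension $4N+2$. This holds even with relaxation, variable steps and unlimited linear algebra. The upper and lower bounds differ by an absolute constant (Theorem 3.2).

3. For constraints $Ax-b\in\mathcal K$, with $\mathcal K$ a closed convex cone, a second price rule keeps every iterate feasible and has objective error at most $13rR^2/k$. It requires a safe start with a known radius $R$ (Definition 2.9 and Theorem 2.12).

No smoothness or strong convexity is assumed.

The rules borrow known ideas. The first applies an inertial correction like that of [16] to the multiplier only, and its two multiplier sequences resemble those in [13]. The second combines a vanishing dual regularization [24] with constraint tightening. The main new step is Lemma 2.3, which shows that damping the multiplier also damps the uncorrected primal iterates.

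Section 2 presents the two algorithms and their analysis. Section 3 proves the lower bounds, and Sect. 4 concludes.

## 2 Two Customized Proximal Point Algorithms with an Offset

### 2.1 The Common Scheme

Let $t>0$, let $G$ be symmetric, and suppose that

$$Q=\begin{pmatrix}G&-C^{\mathrm T}\\-C&tI_m\end{pmatrix}\succeq0,\qquad\text{that is,}\qquad tG\succeq C^{\mathrm T}C.\tag{2.1}$$

We write $\|x\|_G^2=x^{\mathrm T}Gx$.

**Definition 2.1** A *customized step with offset* $e^k\in\mathbb R^m$ takes $(x^{k-1},\lambda^{k-1})$ to $x^k\in\mathcal X$ and $p^k,\lambda^k\in\mathbb R^m$ such that

$$\begin{cases}\theta(x)-\theta(x^k)+(x-x^k)^{\mathrm T}\big[-A^{\mathrm T}p^k+G(x^k-x^{k-1})\big]\ge0,\quad\forall x\in\mathcal X,\\ \lambda^k=\lambda^{k-1}-\frac1t(Ax^k-b-e^k),\\ p^k=\lambda^k+\frac1tC(x^k-x^{k-1}).\end{cases}\tag{2.2}$$

We assume that these steps are solvable. The following cases are of interest.

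- **CPPA.** Take $G=rI$, $C=A$ and $rt\ge\|A\|^2$, with $r>0$. Then $p^k=\lambda^{k-1}-\frac1t(Ax^{k-1}-b-e^k)$ is explicit, and $x^k$ is given by (1.2). A block diagonal $G$ gives the separable version.
- **ALM.** Take $G=0$ and $C=0$. The penalty is $1/t$.
- **ADMM.** For a separable problem with $A=(A_1,A_2)$, take $C=(0,A_2)$ and $G=C^{\mathrm T}C/t$. Then (2.2) consists of the two usual sequential subproblems, with penalty $1/t$.

The vectors $\lambda^{k-1}$ and $e^k$ enter (2.2) only through $\lambda^{k-1}+e^k/t$. Thus the offset changes only the multiplier handed to the subproblems.

Both algorithms update the offset by

$$\tau_{k+1}e^{k+1}=(\tau_{k+1}-c)\,e^k+6t(\lambda^{k-1}-\lambda^k),\qquad\tau_k=k+\kappa-1,\tag{2.3}$$

where $c\in\{1,2\}$ and $\kappa\ge7$.

Multiplying $\theta$, $G$ and all multipliers and prices by $t$ leaves $x^k$ and $e^k$ unchanged and replaces $t$ by $1$. **In all lemmas and proofs of Sect. 2 we therefore take $t=1$.** Then $\|Cx\|\le\|x\|_G$. We put

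$$\xi^k=x^k-x^{k-1},\qquad\eta^k=\lambda^{k-1}-\lambda^k,\qquad\pi^k=p^k-p^{k+1},\qquad y^k=Ax^k-b=\eta^k+e^k,$$

$$\ell_k=L(x^k,p^k)-\theta^*,\qquad\Delta_k=\|x^k-x^*\|_G^2,\qquad E_k=\|\xi^k\|_G^2+\|\eta^k\|^2.$$

**Lemma 2.2** *For arbitrary offsets and all $k\ge1$,*

$$\ell_k\le-(x^k-x^*)^{\mathrm T}G\xi^k=\tfrac12\big(\Delta_{k-1}-\Delta_k-\|\xi^k\|_G^2\big),\tag{2.4}$$

$$\ell_{k+1}-\ell_k\le(\pi^k)^{\mathrm T}y^k-\|\xi^{k+1}\|_G^2,\tag{2.5}$$

$$E_{k+1}-E_k\le-\|\pi^k-\eta^k\|^2-2(\pi^k)^{\mathrm T}(e^{k+1}-e^k).\tag{2.6}$$

*Proof* The first line of (2.2) reads

$$L(x,p^k)\ge L(x^k,p^k)-(x-x^k)^{\mathrm T}G\xi^k,\quad\forall x\in\mathcal X.\tag{2.7}$$

Taking $x=x^*$ gives (2.4). Note that $L(x,p^{k+1})=L(x,p^k)+(\pi^k)^{\mathrm T}(Ax-b)$. Hence (2.7) at step $k+1$ with $x=x^k$ gives (2.5), and (2.7) at step $k$ with $x=x^{k+1}$ gives

$$\ell_{k+1}-\ell_k\ge(\pi^k)^{\mathrm T}y^{k+1}-(\xi^{k+1})^{\mathrm T}G\xi^k.$$

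Write $\xi'=\xi^{k+1}-\xi^k$ and $\eta'=\eta^{k+1}-\eta^k$. Comparing the last inequality with (2.5), we get

$$2(\pi^k)^{\mathrm T}\eta'+2(\xi^{k+1})^{\mathrm T}G\xi'\le-2(\pi^k)^{\mathrm T}(e^{k+1}-e^k).$$

Since $\pi^k=\eta^{k+1}-C\xi'$, the left side equals

$$E_{k+1}-E_k+\|\eta'\|^2-2(C\xi')^{\mathrm T}\eta'+\|\xi'\|_G^2\ \ge\ E_{k+1}-E_k+\|\eta'-C\xi'\|^2.$$

Finally $\eta'-C\xi'=\pi^k-\eta^k$, which proves (2.6). □

For zero offsets, (2.6) is the residual monotonicity of He and Yuan [9]. We combine it with a function-value energy of the type used by Güler [25]:

$$W_k=\tau_k(\tau_k+1)\|\xi^k\|_G^2+\tau_k(\tau_k-1)\|\eta^k\|^2+4\tau_k\ell_k+2\Delta_k.$$

**Lemma 2.3** *If the offsets satisfy (2.3), then for all $k\ge1$,*

$$W_{k+1}-W_k\le\tau_k\Big[-2\|\xi^{k+1}\|_G^2-2\|\eta^k\|^2-4\|\pi^k\|^2+(2c+4)(\pi^k)^{\mathrm T}e^k\Big].\tag{2.8}$$

*Proof* Write $\tau,\pi,\eta,e$ for $\tau_k,\pi^k,\eta^k,e^k$. By the definition of $W_k$,

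$$\begin{aligned}W_{k+1}-W_k={}&\tau(\tau+1)(E_{k+1}-E_k)+4\tau(\ell_{k+1}-\ell_k)+\big[4\ell_{k+1}+2\Delta_{k+1}-2\Delta_k\big]\\&+2(\tau+1)\|\xi^{k+1}\|_G^2+2\tau\|\eta\|^2.\end{aligned}$$

We bound the first three terms by (2.6), (2.5) and (2.4), respectively. Since $(\tau+1)(e^{k+1}-e)=6\eta-ce$ and $y^k=\eta+e$, this yields

$$W_{k+1}-W_k\le-2\tau\|\xi^{k+1}\|_G^2+2\tau\|\eta\|^2-\tau(\tau+1)\|\pi-\eta\|^2-8\tau\pi^{\mathrm T}\eta+(2c+4)\tau\pi^{\mathrm T}e.$$

Now use $-8\pi^{\mathrm T}\eta=4\|\pi-\eta\|^2-4\|\pi\|^2-4\|\eta\|^2$ and $\tau+1\ge4$. □

### 2.2 An Algorithm with Order-Optimal Cumulative Violation

The first algorithm takes $c=2$ and $\kappa=7$, so that $\tau_k=k+6$.

> **Algorithm 2.4: Customized PPA with offset, oCPPA**
>
> Choose $x^0,\lambda^0$ and set $e^1=0$. For $k=1,2,\dots$, perform the step (2.2), execute $x^k$, and set
> $$e^{k+1}=\frac{(k+5)\,e^k+6t(\lambda^{k-1}-\lambda^k)}{k+7}.$$

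For general $t$, define

$$D^2=t\|x^0-x^*\|_G^2+7t^2\|\lambda^0-\lambda^*\|^2.$$

This quantity is invariant under the normalization $t=1$. For the analysis, let $\Gamma_k=L(x^k,\lambda^*)-\theta^*\ge0$ and

$$\delta^k=\tfrac17\tau_{k+1}e^{k+1},\qquad\mu^k=\lambda^k+\delta^k,\qquad H_k=\Delta_k+7\|\mu^k-\lambda^*\|^2+\tfrac76\|\delta^k\|^2.$$

Then $H_0=D^2$.

**Lemma 2.5** *The oCPPA satisfies*

$$H_k+2\Gamma_k+\tfrac16\tau_k\|e^k\|^2\le H_{k-1},\qquad k\ge1.\tag{2.9}$$

*Consequently,*

$$\Delta_k+\|\lambda^k-\lambda^*\|^2\le D^2,\qquad\|p^k-\lambda^*\|\le\tfrac52D,\qquad\tau_k\|e^k\|\le\tfrac{13}2D.\tag{2.10}$$

*Proof* Put $q=1-7/\tau_k\in[0,1)$. From (2.3) and $y^k=\eta^k+e^k$,

$$\delta^k-\tfrac67y^k=q\,\delta^{k-1},\qquad\mu^k=\mu^{k-1}-\tfrac17y^k.\tag{2.11}$$

We have $\ell_k=\Gamma_k-(\lambda^k+C\xi^k-\lambda^*)^{\mathrm T}y^k$ and $2(C\xi^k)^{\mathrm T}y^k\le\|\xi^k\|_G^2+\|y^k\|^2$. Hence (2.4) gives

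$$\Delta_k-\Delta_{k-1}\le-2\Gamma_k+2(\lambda^k-\lambda^*)^{\mathrm T}y^k+\|y^k\|^2.$$

By (2.11),

$$7\|\mu^k-\lambda^*\|^2-7\|\mu^{k-1}-\lambda^*\|^2=-2(\mu^k-\lambda^*)^{\mathrm T}y^k-\tfrac17\|y^k\|^2,$$

$$\tfrac76\|\delta^k\|^2-\tfrac76q^2\|\delta^{k-1}\|^2=2(\delta^k)^{\mathrm T}y^k-\tfrac67\|y^k\|^2.\tag{2.12}$$

When these three relations are added, all terms containing $y^k$ cancel. Moreover,

$$\tfrac76(1-q^2)\|\delta^{k-1}\|^2\ge\tfrac76(1-q)\|\delta^{k-1}\|^2=\tfrac16\tau_k\|e^k\|^2.$$

This proves (2.9), and so $H_k\le D^2$.

The Cauchy–Schwarz inequality gives $\|\lambda^k-\lambda^*\|^2\le7\|\mu^k-\lambda^*\|^2+\frac76\|\delta^k\|^2$. This proves the first bound in (2.10), also for $k=0$. The other two follow from

$$\|p^k-\lambda^*\|\le\|\lambda^k-\lambda^*\|+\sqrt{\Delta_k}+\sqrt{\Delta_{k-1}}\le(\sqrt2+1)D$$

and $\tau_k\|e^k\|=7\|\delta^{k-1}\|\le\sqrt{42}\,D$. □

**Theorem 2.6** *Suppose that (1.1) has a saddle point $(x^*,\lambda^*)$ and that (2.1) holds. Then every sequence generated by the oCPPA satisfies, for all $k\ge1$,*

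$$\begin{gathered}\|Ax^k-b\|\le\frac{34D}{k+6},\qquad\sqrt t\,\|x^k-x^{k-1}\|_G\le\frac{27D}{k+6},\\|\theta(x^k)-\theta^*|\le\frac{112D^2/t+34\|\lambda^*\|D}{k+6}.\end{gathered}\tag{2.13}$$

*For all $N\ge1$,*

$$\operatorname{Vio}(N)\le16D\sqrt{\ln(N+1)},\qquad\operatorname{Err}(N)\le\frac{D^2}{2t}+16\|\lambda^*\|D\sqrt{\ln(N+1)}.\tag{2.14}$$

By (2.2), the vector $G(x^k-x^{k-1})$ is the stationarity residual of $(x^k,p^k)$. Thus (2.13) bounds the full Karush–Kuhn–Tucker residual.

*Proof* Summing (2.9) gives

$$\sum_{k\ge1}\Gamma_k\le\tfrac12D^2,\qquad\sum_{k\ge1}\tau_k\|e^k\|^2\le6D^2.\tag{2.15}$$

By (2.10) and the triangle inequality, $E_1\le4D^2$. Together with (2.4), this gives

$$W_1\le56E_1+14(\Delta_0-\Delta_1)+2\Delta_1\le238D^2.$$

Put $S_k=\sum_{j=1}^{k-1}\tau_j\big(\|\xi^{j+1}\|_G^2+\|\eta^j\|^2\big)$. We sum (2.8) with $c=2$, using $-4\|\pi\|^2+8\pi^{\mathrm T}e\le4\|e\|^2$ and (2.15). The result is

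$$W_k+2S_k\le262D^2.$$

To bound $W_k$ from below, let $\omega_k=\tau_k\sqrt{E_k}$. By (2.10),

$$\tau_k\|y^k\|\le\omega_k+\tfrac{13}2D,\qquad4\tau_k\ell_k\ge-4\tau_k\|p^k-\lambda^*\|\,\|y^k\|\ge-10D\omega_k-65D^2.$$

Since $\tau_k(\tau_k-1)\ge\frac67\tau_k^2$, we obtain

$$\tfrac67\omega_k^2-10D\omega_k+2S_k\le327D^2.\tag{2.16}$$

It follows that $\omega_k\le27D$, which proves the first two bounds in (2.13). For the third, note that $\theta(x^k)-\theta^*=\Gamma_k+(\lambda^*)^{\mathrm T}y^k$. By (2.4) and (2.10),

$$0\le\Gamma_k=\ell_k+(p^k-\lambda^*)^{\mathrm T}y^k\le D\|\xi^k\|_G+\tfrac52D\|y^k\|\le\frac{112D^2}{\tau_k}.\tag{2.17}$$

For every $\omega$ we have $\frac67\omega^2-10D\omega\ge-30D^2$. Hence (2.16) also gives $S_k\le179D^2$ for all $k$. With (2.15), this yields

$$\Big(\sum_{k\ge1}\tau_k\|y^k\|^2\Big)^{1/2}\le(\sqrt{179}+\sqrt6)D\le16D.\tag{2.18}$$

Since $\sum_{k=1}^N1/\tau_k\le\ln(N+1)$, the Cauchy–Schwarz inequality proves the bound on $\operatorname{Vio}(N)$. Finally, $\operatorname{Err}(N)\le\sum_k\Gamma_k+\|\lambda^*\|\operatorname{Vio}(N)$. Undoing the normalization completes the proof. □

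**Theorem 2.7** *Under the conditions of Theorem 2.6, the three left sides in (2.13) are $o(1/k)$. If in addition $G+A^{\mathrm T}A\succ0$, then $(x^k,p^k)$ converges to a saddle point.*

The additional condition always holds for the CPPA. It holds for the ADMM if $A_1$ and $A_2$ have full column rank.

*Proof* We use an elementary fact. Suppose that $a_k\ge0$, that $a_{k+1}-a_k$ is bounded above by a nonnegative summable sequence, and that $\sum a_k/\tau_k<\infty$. Then $a_k$ converges, and its limit is zero.

The previous proof shows that $\sum\tau_kE_k$ and $\sum\tau_k\|e^k\|^2$ are finite. So is $\sum\tau_k\|\pi^k\|^2$, because $\|\pi^k\|\le\|\eta^{k+1}\|+\|\xi^{k+1}\|_G+\|\xi^k\|_G$. For $a_k=\tau_k(\tau_k+1)E_k$, inequality (2.6) gives

$$a_{k+1}-a_k\le2\tau_{k+1}E_{k+1}+2\tau_k\|\pi^k\|\,\|6\eta^k-2e^k\|,$$

and the right side is summable. Thus $\tau_k^2E_k\to0$.

By (2.12), $\|\delta^k\|^2-\|\delta^{k-1}\|^2\le\frac{12}7\|\delta^k\|\|y^k\|$. This is summable by (2.15) and (2.18), and $\sum\|\delta^k\|^2/\tau_k<\infty$. Thus $\delta^k\to0$, that is, $\tau_ke^k\to0$. Together with (2.17), these two limits prove the first assertion.

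Now let $M=G+A^{\mathrm T}A\succ0$. Since $\|x^k-x^*\|_M^2=\Delta_k+\|y^k\|^2$, the sequence $(x^k,p^k)$ is bounded. Passing to the limit in (2.2), with the lower semicontinuity of $\theta$, shows that each cluster point is a saddle point.

For every saddle point, $H_k$ is nonincreasing. Since $y^k$, $\delta^k$ and $p^k-\lambda^k$ tend to zero, the quantity $\|x^k-x^*\|_M^2+7\|p^k-\lambda^*\|^2$ converges. If $(x^*,\lambda^*)$ is chosen to be a cluster point, its limit is zero. □

*Remark 2.8* Unlike the residual bounds in [14–16], Theorem 2.6 does not extend to general monotone operators. Replace $\partial\theta$ by a skew-symmetric operator acting on variables that do not occur in the constraint. Whatever the prices, these variables follow the plain PPA, whose worst-case residual has order $k^{-1/2}$ [26]. Our proof uses the existence of an objective function in (2.5).

### 2.3 An Algorithm with Feasible Iterates

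Let $\mathcal K\subset\mathbb R^m$ be a closed convex cone, with dual cone $\mathcal K^*=\{\lambda\mid\lambda^{\mathrm T}s\ge0,\ \forall s\in\mathcal K\}$. Consider

$$\min\{\theta(x)\mid Ax-b\in\mathcal K,\ x\in\mathcal X\},\tag{2.19}$$

which includes the constraint $Ax\ge b$. We assume that (2.19) has a solution $x^*$, and we scale the constraint so that $\|A\|\le1$.

**Definition 2.9** Let $x^0\in\mathcal X$, $\lambda^0\in\mathcal K^*$ and $d=Ax^0-b$. The pair $(x^0,\lambda^0)$ is a *safe start with margin $\sigma>0$ and radius $R$* if:

(i) the closed ball with center $d$ and radius $\sigma$ lies in $\mathcal K$;

(ii) $10\|g^0-A^{\mathrm T}\lambda^0\|\le r\sigma$ for some subgradient $g^0$ of $\theta$ at $x^0$ relative to $\mathcal X$;

(iii) $R\ge\max\big\{\|x^0-x^*\|,\ \sigma,\ 10\,d^{\mathrm T}\lambda^0/(r\sigma)\big\}$.

Condition (ii) holds for every $r$ if $x^0$ minimizes $L(\cdot,\lambda^0)$ on $\mathcal X$. It also holds with $\lambda^0=0$ if $r\ge10\|g^0\|/\sigma$. Some condition of this kind is needed, since otherwise an unknown linear cost can make the very first response (1.2) infeasible.

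> **Algorithm 2.10: Feasible customized PPA, fCPPA**
>
> Given a safe start, set $\kappa=30R/\sigma$. For $k=1,2,\dots$, compute
> $$e^k=\frac{\kappa d+\frac6r(\lambda^0-\lambda^{k-1})}{k+\kappa-1},\qquad p^k=P_{\mathcal K^*}\big[\lambda^{k-1}-r(Ax^{k-1}-b-e^k)\big],$$
> where $P_{\mathcal K^*}$ is the projection onto $\mathcal K^*$. Obtain $x^k$ from (1.2), execute it, and set
> $$\lambda^k=p^k-rA(x^k-x^{k-1}).$$

We first place the fCPPA in the scheme of Sect. 2.1. Write (2.19) in the form (1.1), with variables $(x,s)\in\mathcal X\times\mathcal K$ and constraint $Ax-s=b$. By the Slater condition (i), this problem has a saddle point with multiplier $\lambda^*\in\mathcal K^*$. Define

$$s^k=\tfrac1r(p^k-\lambda^{k-1})+Ax^{k-1}-b-e^k.$$

Moreau's decomposition gives $s^k\in\mathcal K$ and $(s^k)^{\mathrm T}p^k=0$. Hence $(s-s^k)^{\mathrm T}p^k\ge0$ for all $s\in\mathcal K$. Also $\lambda^k=\lambda^{k-1}-r(Ax^k-s^k-b-e^k)$. Therefore (2.1)–(2.3) hold with

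$$t=1/r,\qquad G=\operatorname{diag}(rI,0),\qquad C=(A,0),\qquad c=1,\qquad e^1=d,\qquad\kappa\ge30.$$

After normalization we have $r=t=1$. Since $G$ and $C$ ignore the slack, we keep the notation $\xi^k=x^k-x^{k-1}$ and $\Delta_k=\|x^k-x^*\|^2$. The residual is now $y^k=Ax^k-s^k-b$. Put

$$u^k=\lambda^0-p^k,\qquad z^k=\tau_ky^k-\kappa d,\qquad V_k=W_k+6\|\xi^k\|^2-18\|u^k\|^2-6\kappa d^{\mathrm T}u^k.$$

The vector $z^k$ controls feasibility, because

$$Ax^k-b=s^k+\frac\kappa{\tau_k}\Big(d+\frac{z^k}\kappa\Big).\tag{2.20}$$

**Lemma 2.11** *The sequence $\{V_k\}_{k\ge1}$ is nonincreasing, and*

$$V_k\ge\tfrac19\|z^k\|^2+4\tau_k\big(\theta(x^k)-\theta^*\big)-4(\lambda^0)^{\mathrm T}z^k-6\kappa d^{\mathrm T}\lambda^0.\tag{2.21}$$

*Proof* We omit the index $k$ where possible. Since $\lambda^{k-1}=p^k-A\xi+\eta$,

$$\tau e=\kappa d+6(u+A\xi-\eta).\tag{2.22}$$

Using $\pi=u^{k+1}-u$, we bound the last term of (2.8) by

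$$\begin{aligned}6\tau\pi^{\mathrm T}e&=6\kappa d^{\mathrm T}\pi+36\pi^{\mathrm T}u+36\pi^{\mathrm T}(A\xi-\eta)\\&\le6\kappa d^{\mathrm T}(u^{k+1}-u)+18\big(\|u^{k+1}\|^2-\|u\|^2\big)+4\tau\|\pi\|^2+\frac{162}\tau\big(\|\xi\|^2+\|\eta\|^2\big).\end{aligned}$$

As $\tau\ge30$, we have $162/\tau\le6$. Therefore

$$V_{k+1}-V_k\le-(2\tau-6)\big(\|\xi^{k+1}\|^2+\|\eta\|^2\big)\le0.$$

Next, (2.22) gives $z=h+6u$ with $h=(\tau-6)\eta+6A\xi$. By convexity of the squared norm,

$$\|h\|^2\le\tau(\tau-6)\|\eta\|^2+6\tau\|\xi\|^2,$$

which is at most the sum of the first two terms of $W_k$. Moreover,

$$\tau\ell_k=\tau\big(\theta(x^k)-\theta^*\big)+(u-\lambda^0)^{\mathrm T}(\kappa d+z).$$

Substituting into the definition of $V_k$, we find

$$V_k\ge\|h\|^2+4u^{\mathrm T}h+6\|u\|^2+4\tau\big(\theta(x^k)-\theta^*\big)-4(\lambda^0)^{\mathrm T}z-4\kappa d^{\mathrm T}\lambda^0-2\kappa d^{\mathrm T}u.$$

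The first three terms equal $\frac19\|h+6u\|^2+\frac29\|2h+3u\|^2$. Also $d^{\mathrm T}u\le d^{\mathrm T}\lambda^0$, because $d\in\mathcal K$ and $p^k\in\mathcal K^*$. This proves (2.21). □

**Theorem 2.12** *Suppose that (2.19) has a solution, that $\|A\|\le1$, and that $(x^0,\lambda^0)$ is a safe start with margin $\sigma$ and radius $R$. Then the fCPPA satisfies, for every $k\ge1$,*

$$Ax^k-b\in\operatorname{int}\mathcal K\qquad\text{and}\qquad0\le\theta(x^k)-\theta^*\le\frac{13\,rR^2}{k+\kappa-1}.$$

*In particular, the constraint is never violated and $\operatorname{Err}(N)\le13rR^2\ln(N+1)$.*

*Proof* We first bound the multipliers. Condition (i) implies $\sigma\|\lambda\|\le d^{\mathrm T}\lambda$ for all $\lambda\in\mathcal K^*$. By (iii), $d^{\mathrm T}\lambda^0\le\sigma R/10$. The saddle point inequality at $(x,s)=(x^0,0)$ and condition (ii) give

$$d^{\mathrm T}\lambda^*\le\theta(x^0)-\theta^*\le(g^0-A^{\mathrm T}\lambda^0)^{\mathrm T}(x^0-x^*)+(\lambda^0)^{\mathrm T}\big[d-(Ax^*-b)\big]\le\frac{\sigma R}5.$$

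Hence $\|\lambda^0\|\le R/10$ and $\|\lambda^*\|\le R/5$. Also $6\kappa d^{\mathrm T}\lambda^0\le18R^2$.

Next we bound $V_1$. Since $e^1=d$, we have $p^1=\lambda^0$, $u^1=0$ and $\eta^1=A\xi^1$. The point $x^0$ solves (1.2) for $k=1$ when $A^{\mathrm T}p^1$ is replaced by $g^0$. Nonexpansiveness of the proximal mapping therefore gives $\|\xi^1\|\le\sigma/10$.

Put $v=x^0-x^*$. By (2.4), $\ell_1\le-(v+\xi^1)^{\mathrm T}\xi^1$, and so

$$\begin{aligned}V_1&\le(2\kappa^2+6)\|\xi^1\|^2-4\kappa(v+\xi^1)^{\mathrm T}\xi^1+2\|v+\xi^1\|^2\\&\le2\big(\kappa\|\xi^1\|+\|v\|\big)^2\le32R^2.\end{aligned}$$

Lemma 2.11 now yields

$$\tfrac19\|z^k\|^2+4\tau_k\big(\theta(x^k)-\theta^*\big)\le50R^2+\tfrac25R\|z^k\|.\tag{2.23}$$

On the other hand, the saddle point inequality at $(x^k,s^k)$ gives

$$\tau_k\big(\theta(x^k)-\theta^*\big)\ge(\lambda^*)^{\mathrm T}(\kappa d+z^k)\ge-\tfrac15R\|z^k\|.$$

Thus $\frac19\|z^k\|^2-\frac65R\|z^k\|\le50R^2$, which forces $\|z^k\|<30R=\kappa\sigma$. By (2.20) and (i), $Ax^k-b\in\operatorname{int}\mathcal K$. In particular, $\theta(x^k)\ge\theta^*$.

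Finally, $\frac25R\|z\|-\frac19\|z\|^2\le\frac9{25}R^2$ for every $z$. Hence (2.23) gives $\tau_k(\theta(x^k)-\theta^*)\le13R^2$. Undoing the normalization and summing over $k$ completes the proof. □

## 3 Lower Bounds

We compare the two algorithms with a class of methods in which relaxation is allowed.

**Definition 3.1** An *executed proximal method* is a deterministic procedure that knows the constraint data, $x^0$ and a bound on $\|x^0-x^*\|$, and accesses $\theta$ and $\mathcal X$ only as follows. At step $k$ it chooses any $\hat x^k\in\mathbb R^n$ and $r_k>0$, and it receives and executes

$$x^k=\arg\min_{x\in\mathcal X}\Big\{\theta(x)+\frac{r_k}2\|x-\hat x^k\|^2\Big\}.$$

All other computations are unrestricted, and the horizon $N$ may be known.

The next proof uses a chain of vectors and a resisting oracle, as in [18–20]. The weights of the chain make a single instance hard at all times up to $N$.

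**Theorem 3.2** *Let $N\ge1$ and $R>0$. For every executed proximal method, there is an instance of (1.1) with $n=4N+2$, $\|A\|=1$, $\theta=0$, $\mathcal X$ compact, $x^0=0$, $\lambda^*=0$ and $\|x^*\|=R$, such that*

$$\operatorname{Vio}(N)\ge\frac R4\sqrt{\ln(N+1)}.$$

*There is another such instance on which $\|Ax^N-b\|\ge R/(2N+2)$.*

*Proof* Let $m=2N+1$ and $A=(I_m,0)\in\mathbb R^{m\times2m}$. Fix positive weights $\gamma_1=1,\gamma_2,\dots,\gamma_{N+1}$. Let $\{u_j\}_{j=1}^{N+1}$ and $\{v_j\}_{j=1}^{N+1}$ be two orthonormal systems in $\mathbb R^m$, to be chosen below. Define

$$w_j=\Big(\frac{u_j}{\gamma_j}-\frac{u_{j+1}}{\gamma_{j+1}},\ \frac{v_j}{\gamma_j}+\frac{v_{j+1}}{\gamma_{j+1}}\Big)\quad(j\le N),\qquad w_{N+1}=\frac{(u_{N+1},v_{N+1})}{\gamma_{N+1}}.$$

These vectors are mutually orthogonal, and

$$A\sum_{j=1}^{N+1}w_j=u_1,\qquad Z^2:=\Big\|\sum_{j=1}^{N+1}w_j\Big\|^2=4\sum_{j=1}^{N+1}\gamma_j^{-2}-2.$$

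Set $b=(R/Z)u_1$, and let $\mathcal X$ be the ball of radius $R$ about the origin in $\operatorname{span}\{w_1,\dots,w_{N+1}\}$. Then $x^*=(R/Z)\sum_jw_j$ and $\lambda^*=0$ form a saddle point.

Fix $u_1$ and $v_1$ in advance, which determines $b$. When the query $\hat x^k$ arrives, choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to the first halves of $\hat x^1,\dots,\hat x^k$. Choose $v_{k+1}$ in the same way, using the second halves. This is possible because $2k<m$.

With these choices, $w_j\perp\hat x^k$ for all $j>k$. The projection onto $\mathcal X$ is the projection onto its span, followed by a radial scaling. Hence $x^k\in\operatorname{span}\{w_1,\dots,w_k\}$, and $x^k$ is determined by vectors that have already been chosen. The answers are therefore consistent with the instance obtained after $N$ steps.

For $k\le N$, the vector $f=\sum_{j=1}^{k+1}\gamma_ju_j$ is orthogonal to $Aw_1,\dots,Aw_k$, and $f^{\mathrm T}b=R/Z$. Consequently,

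$$\|Ax^k-b\|\ge\frac RZ\Big(\sum_{j=1}^{k+1}\gamma_j^2\Big)^{-1/2}.\tag{3.1}$$

Take $\gamma_j=\sqrt j$ and put $h_N=\sum_{k=1}^N1/k$. Then $Z^2=4h_{N+1}-2\le4h_N$, and $\sum_{j=1}^{k+1}\gamma_j^2\le3k^2$. Summing (3.1), we get

$$\operatorname{Vio}(N)\ge\frac R{2\sqrt{h_N}}\cdot\frac{h_N}{\sqrt3}\ge\frac R4\sqrt{\ln(N+1)}.$$

For the last assertion, take $\gamma_j=1$ and $k=N$ in (3.1). □

On these instances, the oCPPA with $G=rI$, $C=A$, $rt=1$ and $\lambda^0=0$ has $D=R$. Consider all problems, in all dimensions, with $\|A\|\le1$ and $D\le R$. The best worst-case value of $\operatorname{Vio}(N)$ over executed proximal methods then lies between

$$\tfrac14R\sqrt{\ln(N+1)}\qquad\text{and}\qquad16R\sqrt{\ln(N+1)}.$$

**Corollary 3.3** *Let $N\ge1$, and consider an executed proximal method that keeps all iterates feasible on the instances of (2.19) with the following properties: $\mathcal K$ is a second-order cone, $\|A\|=1$, and there is a safe start $(x^0,0)$ for $r=20$, $\sigma=1/2$ and $R=3$. Then on one such instance $\theta(x^N)-\theta^*\ge1/(2N+2)$, and on another $\operatorname{Err}(N)\ge\frac14\sqrt{\ln(N+1)}$.*

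*Proof* Use the construction of Theorem 3.2 with radius $1$, and consider

$$\min\big\{\zeta\ \big|\ \|Ax-b\|\le\zeta,\ (x,\zeta)\in\mathcal X\times[0,3]\big\},$$

started at $(0,2)$. The optimal value is zero. Since $\|b\|\le1$, the initial slack $(-b,2)$ has distance at least $1/\sqrt2$ from the boundary of the cone. The objective has a gradient of norm $1$, and the distance to the solution $(x^*,0)$ is $\sqrt5$. Thus Definition 2.9 holds with the stated constants.

The proximal mapping separates in $x$ and $\zeta$, so the same resisting oracle gives (3.1). Feasibility implies $\zeta^k\ge\|Ax^k-b\|$, and both bounds follow. □

**Example 3.4** We show that the gCPPA can accumulate a violation of order $\sqrt N$ for any fixed $r,t,\alpha>0$. Take $\theta=0$, $\mathcal X=[-2,2]^2$, $A=\operatorname{diag}(N^{-1/2},1)$ and $b=0$, with $x^0=(1,0)$ and $\lambda^0=0$. Put $s=\alpha/(rtN)$. While the iterates stay in the interior of $\mathcal X$, their first coordinate satisfies

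$$x_1^{k+1}=\big(2-(1+\alpha)s\big)x_1^k-(1-\alpha s)x_1^{k-1},\qquad x_1^1=1-(1+\alpha)s.$$

For large $N$, the solution is $x_1^k=q^k(\cos k\phi+\beta\sin k\phi)$, where $q^2=1-\alpha s$, $\phi\sim\sqrt s$ and $\beta=\mathcal O(\sqrt s)$. In particular, the iterates do stay in the interior.

Since $sN$ is constant, $q^k$ is bounded away from zero for $k\le N$, uniformly in large $N$. Moreover,

$$\sum_{k=1}^N|\cos k\phi|\ge\sum_{k=1}^N\cos^2k\phi=\frac N2-\mathcal O(\sqrt N).$$

Hence $\operatorname{Vio}(N)=N^{-1/2}\sum_{k=1}^N|x_1^k|=\Omega(\sqrt N)$.

## 4 Conclusions

For deterministic methods that execute every proximal output, the dimension-free optimal order of the cumulative violation is $\sqrt{\log N}$. On problems with a saddle point, this order is attained by the relaxation-free primal step of [4] with a new multiplier rule, and the same rule gives a non-ergodic $\mathcal O(1/k)$ rate. From a safe start, a second rule avoids violations of conic constraints altogether and keeps the optimal order $1/k$ of the objective error.

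We have not determined the optimal *cumulative* objective error of feasible methods. Theorem 2.12 and Corollary 3.3 place it between the orders $\sqrt{\log N}$ and $\log N$. The lower bounds do not cover randomized methods or fixed dimension. The constants have not been optimized, and the algorithms have not been tested numerically.
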